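# ONE IDENTITY FOR THE ERROR GAP OF LABEL SHIFT CORRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Label shift correction reweights a trained classifier by an estimate of the test label distribution. The main theorem of *Learning Label Shift Correction for Test-Agnostic Long-Tailed Recognition* bounds the resulting excess error by a posterior error plus a multiple of the error in the estimated label distribution. However, the multiplier in its statement differs from the one derived in its proof. With the stated multiplier, the worst-class error of the base classifier, the theorem is false, and we give a two-point counterexample. With the derived multiplier it is true, and we prove a stronger form from a single identity. We also obtain a valid bound in terms of the base classifier's worst-class error. Finally, a short variance computation strengthens the upper bound in the paper's second theorem and corrects its lower bound.

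## 1 INTRODUCTION

A classifier trained with class proportions $p$ is often deployed where the proportions are an unknown vector $q$. A standard remedy is to form an estimate $\hat q$ and multiply the predicted probability of class $y$ by $\hat q_y/p_y$ (Saerens et al., 2002; Menon et al., 2021).

Wei et al. (2024, Theorem 3.1) justify this remedy with the bound

$$
\epsilon_T(\hat h)-\epsilon_T(h^*)\le A+\mathrm{BSE}(h_f)\,\|\hat q-q\|_1. \tag{1}
$$

Here $h_f$, $\hat h$ and $h^*$ are the base, adjusted and Bayes classifiers, and $A$ is a weighted $L^1$ error of the predicted posterior. Throughout, we refer to the anonymous submission version of that paper. We have not compared its statements with those in the proceedings version.

The symbol BSE is not formally defined there, and it has two possible meanings. The main text treats it as the worst-class error, which is introduced under the name BPE. The appendix instead derives the largest class-conditional probability that $\hat h$ and $h^*$ disagree, and then asserts that this equals BSE.

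These quantities differ, and **with the main text's meaning, (1) is false**. Suppose the input is a binary label flipped with probability $0.1$, and the predicted posterior is exact. For $p=\hat q=(0.8,0.2)$ and $q=(0.95,0.05)$, the left side of (1) is $0.05$ and the right side is $0.03$. That reading therefore has no proof. We prove the other reading at full strength.

We make three contributions: **1)** We prove (1) with the disagreement multiplier from one identity. The proof applies to every comparison classifier and also gives a multiplier expressed through worst-class errors. **2)** We show that no constant factor rescues the main text's reading, and we give a replacement that retains the worst-class error of $h_f$. **3)** We give a short proof of a corrected and sharpened version of the companion theorem on estimating $q$.

## 2 RELATED WORK

**Plug-in rules under a wrong prior.** The closest argument to ours, and the only earlier derivation of this particular bound that we know, is Appendix A of Wei et al. (2024). Our identity combines two classical ideas. The first is to discard a term whose sign is fixed by the plug-in rule's maximization (Devroye et al., 1996, Chapter 2). The second is that the risk of a fixed rule is linear in the prior. Varshney & Varshney (2008) and Jiao et al. (2011, proof of Theorem 2) use this for binary tests with known class-conditional laws. The product of worst-class error and $L^1$ prior distance appears in the error decomposition theorem of Tachet des Combes et al. (2020). That theorem compares one classifier on two domains, whereas (1) compares two classifiers on one domain.

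**Estimating the test label distribution.** Lipton et al. (2018) estimate $q$ by applying the inverse confusion matrix to the frequencies of predicted labels. Ziegler & Czyż (2023) study a Bayesian version. Wei et al. (2024, Appendix B) bound the Bayes risk by comparing posterior integrals with Dirichlet integrals. We instead shrink the estimator of Lipton et al. toward the prior mean. This shrinkage and its risk formula come from linear credibility theory (Bühlmann, 1967).

## 3 SHORT PROOFS FOR LABEL SHIFT CORRECTION

After fixing notation, we state the error gap bound and then the estimation bound. They are numbered like the theorems they replace.

### 3.1 Preliminaries

**Problem Setting.** There are $K\ge2$ classes. The training and test distributions have label distributions $p$ and $q$, with all $p_y>0$. They share the conditional laws of $X$ given $Y$, so probabilities conditioned on $Y$ need no domain subscript. All classifiers are measurable maps $\mathcal X\to[K]$.

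Let $\eta_y(x)=\mathbb P_S(Y=y\mid X=x)$ be the training posterior. A scoring function $f$ gives the estimate $\hat\eta=\mathrm{softmax}(f)$. For a probability vector $\hat q$, put $w_y=\hat q_y/p_y$ and

$$
h_f(x)\in\arg\max_y\hat\eta_y(x),\qquad
\hat h(x)\in\arg\max_y w_y\hat\eta_y(x),\qquad
A=\mathbb E_S\sum_y w_y\,|\hat\eta_y(X)-\eta_y(X)|.
$$

For any classifier $h$, define its class errors, its worst-class error and its disagreement with $\hat h$ by

$$
e_y(h)=\mathbb P(h(X)\ne y\mid Y=y),\qquad B(h)=\max_y e_y(h),
$$

$$
D(h)=\max_y\mathbb P(h(X)\ne\hat h(X)\mid Y=y).
$$

The test error is $\epsilon_T(h)=\sum_yq_ye_y(h)$, and $h^*$ minimizes it. The two meanings of BSE in (1) are $B(h_f)$ and $D(h^*)$.

### 3.2 One Identity Bounds the Error Gap

**Theorem 3.1** (Error gap against an arbitrary classifier)**.** *For every classifier $h$, and in particular for $h=h^*$,*

$$
\epsilon_T(\hat h)-\epsilon_T(h)\le A+\min\left\{D(h),\ \frac{B(\hat h)+B(h)}2\right\}\|\hat q-q\|_1. \tag{2}
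$$

**Remark.** Taking $h=h^*$ and the first entry of the minimum gives exactly the inequality that Wei et al. reach before their final identification. Their argument derives a formula for the Bayes rule, writes the gap as an integral over the disagreement region, and splits the integrand twice. Ours writes the gap as a sum of three terms. One is nonpositive, and the other two are bounded directly by the two terms of (2). It uses no densities and no property of the Bayes rule. The proof is in Appendix A.

### 3.3 Shrinkage Bounds the Estimation Error

Now let the test label distribution be a random vector $\pi$, uniform on the probability simplex. Given $\pi$, draw $M\ge1$ independent test examples, and let $\tilde\pi$ be the empirical distribution of their predicted labels under $h_f$. Assume that the confusion matrix $C_{ij}=\mathbb P(h_f(X)=i\mid Y=j)$ is invertible, with least singular value $\sigma$. The Bayes risk is

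$$
\epsilon_L(g^*)=\min_g\mathbb E\|g(\tilde\pi)-\pi\|_2^2 .
$$

**Theorem 3.2** (Bayes risk of estimation from predicted labels)**.** *Let $V=\frac{K-1}{K(K+1)}$ and $\kappa=\frac{K+1}{\sigma^2}-1$. Then*

$$
\frac{K-1}{(K+1)(M+K)}\le\epsilon_L(g^*)\le\frac{\kappa V}{M+\kappa}\le\frac{K-1}{K(M\sigma^2+K+1)}. \tag{3}
$$

*The first two inequalities are equalities when $C=I$.*

**Remark.** Wei et al. (2024, Theorem 3.2) state

$$
\frac{K-1}{K(M+K+1)}\le\epsilon_L(g^*)\le\frac{K-1}{K(M+K+1)\,|\det C|\,\sigma^2}. \tag{4}
$$

Their appendix calls $\sigma$ an eigenvalue but uses it as $1/\|C^{-1}\|_2$, so we read it as the least singular value. The columns of $C$ have Euclidean norm at most one. Hence $\sigma\le1$, and $|\det C|\le1$ by Hadamard's inequality. Thus (3) implies the upper bound in (4) and removes the determinant from it. The lower bound in (4) is slightly too large: for $C=I$, $K=2$ and $M=1$, it claims $1/8$ while the risk is $1/9$. The proof of Theorem 3.2 is in Appendix B.

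## 4 IN-DEPTH ANALYSES

**Can a single worst-class error serve as the multiplier?** It cannot, whichever of the three classifiers is used and whatever constant is placed in front.

**Proposition 4.1** (Failure of the worst-class reading)**.** *Fix $c>0$, and let $h^\circ$ stand for any one of $h_f$, $\hat h$ and $h^*$. There is a problem with two inputs and two classes in which $A=0$ and*

$$
\epsilon_T(\hat h)-\epsilon_T(h^*)>c\,B(h^\circ)\,\|\hat q-q\|_1 .
$$

*Moreover, the factor $1/2$ in (2) cannot be replaced by a smaller constant.*

**Remark.** The examples have strictly positive probabilities, finite logits and no ties. They are given in Appendix C.

**What does the base classifier's worst-class error still control?** A bound with $B(h_f)$ holds once the error in $\hat q$ is measured relative to the smallest estimated class probability.

**Corollary 4.2** (Error gap in terms of the base classifier)**.** *If $m=\min_y\hat q_y>0$, then*

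$$
\epsilon_T(\hat h)-\epsilon_T(h^*)\le A+\frac{A+B(h_f)}{m}\,\|\hat q-q\|_1. \tag{5}
$$

**Remark.** The order $1/m$ is necessary. In the first example of Appendix C, $m$ can be arbitrarily small and the right side of (5) is exactly three times the left side. The proof is in Appendix D.

## 5 CONCLUSION

One three-term identity bounds the error gap of label shift correction. The multiplier of the label distribution error can be the disagreement between the two classifiers being compared, or the mean of their worst-class errors. It cannot be the base classifier's worst-class error alone. The qualitative conclusion of Wei et al. survives: accurate estimates of the posterior and of the test label distribution yield a nearly optimal classifier.

## REFERENCES

Hans Bühlmann. Experience rating and credibility. *ASTIN Bulletin*, 4(3):199–207, 1967.

Luc Devroye, László Györfi, and Gábor Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

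Jiantao Jiao, Lin Zhang, and Robert Nowak. Minimax-optimal bounds for detectors based on estimated prior probabilities. arXiv:1107.6027, 2011.

Zachary Lipton, Yu-Xiang Wang, and Alexander Smola. Detecting and correcting for label shift with black box predictors. In *International Conference on Machine Learning*, 2018.

Aditya Krishna Menon, Sadeep Jayasumana, Ankit Singh Rawat, Himanshu Jain, Andreas Veit, and Sanjiv Kumar. Long-tail learning via logit adjustment. In *International Conference on Learning Representations*, 2021.

Marco Saerens, Patrice Latinne, and Christine Decaestecker. Adjusting the outputs of a classifier to new a priori probabilities: A simple procedure. *Neural Computation*, 14(1):21–41, 2002.

Remi Tachet des Combes, Han Zhao, Yu-Xiang Wang, and Geoff Gordon. Domain adaptation with conditional distribution matching and generalized label shift. In *Advances in Neural Information Processing Systems*, 2020.

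Kush R. Varshney and Lav R. Varshney. Quantization of prior probabilities for hypothesis testing. arXiv:0805.4338, 2008.

Tong Wei, Zhen Mao, Zi-Hao Zhou, Yuanyu Wan, and Min-Ling Zhang. Learning label shift correction for test-agnostic long-tailed recognition. In *International Conference on Machine Learning*, PMLR 235:52611–52631, 2024.

Albert Ziegler and Paweł Czyż. Bayesian quantification with black-box estimators. arXiv:2302.09159, 2023.

## A PROOF OF THEOREM 3.1

*Proof.* Put

$$
d_y(x)=\mathbb 1[h(x)=y]-\mathbb 1[\hat h(x)=y],\qquad
\delta_y=\mathbb E[d_y(X)\mid Y=y]=e_y(\hat h)-e_y(h).
$$

Both $p_y\delta_y$ and $\mathbb E_S[\eta_yd_y]$ equal $\mathbb E_S\big[\mathbb 1[Y=y]\,d_y(X)\big]$. Hence $\hat q_y\delta_y=\mathbb E_S[w_y\eta_yd_y]$, and

$$
\epsilon_T(\hat h)-\epsilon_T(h)=\sum_yq_y\delta_y
=\mathbb E_S\sum_yw_y\hat\eta_yd_y
+\mathbb E_S\sum_yw_y(\eta_y-\hat\eta_y)d_y
+\sum_y(q_y-\hat q_y)\delta_y .
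$$

The first term is at most $0$, because $\hat h$ maximizes $w_y\hat\eta_y$. The second is at most $A$, because $|d_y|\le1$. The third is at most $D(h)\|\hat q-q\|_1$, because $|d_y|\le\mathbb 1[h\ne\hat h]$.

The third term is also at most $\frac12\big(B(\hat h)+B(h)\big)\|\hat q-q\|_1$. Indeed, $-B(h)\le\delta_y\le B(\hat h)$, and the positive and negative parts of $q-\hat q$ each have mass $\frac12\|\hat q-q\|_1$. □

## B PROOF OF THEOREM 3.2

*Proof.* All norms are Euclidean. Let $u=(1/K,\dots,1/K)$. Each coordinate of $\pi$ has the $\mathrm{Beta}(1,K-1)$ law, so $\mathbb E\pi=u$ and $\mathbb E\|\pi-u\|^2=V$. The posterior mean lies in the simplex and minimizes squared error among all $\mathbb R^K$-valued estimators. Any such estimator therefore gives an upper bound on $\epsilon_L(g^*)$.

**Upper bound.** Let $Z_i$ be the one-hot vector of the $i$-th predicted label, and set $U_i=C^{-1}Z_i$. Given $\pi$, the $U_i$ are independent with mean $\pi$. Since $\mathbb EZ_i=Cu$ is a probability vector,

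$$
\mathbb E\|Z_i-Cu\|^2=1-\|Cu\|^2\le1-\frac1K=(K+1)V.
$$

The law of total variance now gives

$$
\mathbb E\|U_i-\pi\|^2=\mathbb E\|U_i-u\|^2-V\le\frac{(K+1)V}{\sigma^2}-V=\kappa V .
$$

Consider the estimator

$$
g(\tilde\pi)=\frac{MC^{-1}\tilde\pi+\kappa u}{M+\kappa}
=\pi+\frac{\sum_{i=1}^M(U_i-\pi)+\kappa(u-\pi)}{M+\kappa}.
$$

The cross terms in its squared error vanish on conditioning on $\pi$. Thus

$$
\mathbb E\|g(\tilde\pi)-\pi\|^2\le\frac{M\kappa V+\kappa^2V}{(M+\kappa)^2}=\frac{\kappa V}{M+\kappa}. \tag{6}
$$

Replacing $\kappa$ by $\kappa+1$ increases the right side and gives the last inequality in (3). When $C=I$, we have $\kappa=K$ and every step leading to (6) is an equality.

**Lower bound.** Revealing the true labels as well cannot increase the Bayes risk. Given those labels, the predicted labels are independent of $\pi$. If $N$ is the vector of true label counts, the posterior of $\pi$ is therefore $\mathrm{Dirichlet}(N_1+1,\dots,N_K+1)$, with mean $(N+Ku)/(M+K)$. This is the estimator above applied to the true labels, for which $C=I$. Its risk is exactly

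$$
\frac{KV}{M+K}=\frac{K-1}{(K+1)(M+K)}.
$$

This proves the lower bound and the equality statement. □

## C PROOF OF PROPOSITION 4.1

*Proof.* Fix $0<t<1/4$. Let $\mathcal X=\{1,2\}$ and $\mathbb P(X\ne y\mid Y=y)=t$ for $y=1,2$. Under a prior $(1-r,r)$ with $0<r<1/2$, the Bayes rule predicts class $1$ at $x=1$. At $x=2$ it compares $(1-r)t$ with $r(1-t)$. So:

- If $r>t$, the Bayes rule is the identity map, with error $t$ under every prior and worst-class error $t$.
- If $r<t$, it is the constant map $1$, with error equal to the probability of class $2$ and worst-class error $1$.

Take $p=\hat q=(1-r,r)$, $q=(1-s,s)$ and $f_y=\log\eta_y$. Then $A=0$, $\|\hat q-q\|_1=2|r-s|$, and $h_f=\hat h$ is the Bayes rule for $p$.

**The cases $h^\circ=h_f$ and $h^\circ=\hat h$.** Choose $(r,s)=(2t,t/2)$. Then $\hat h$ is the identity and $h^*$ is constant. The gap is $t/2$, while $B(h^\circ)\|\hat q-q\|_1=3t^2$. The claim follows for $t<1/(6c)$. Here $D(h^*)=1-t$ and $B(h_f)=t$, so the two meanings of BSE are far apart. Setting $t=0.1$ gives the example in Section 1.

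**The case $h^\circ=h^*$.** Choose $(r,s)=(t/2,2t)$. Now $\hat h$ is constant and $h^*$ is the identity. The gap is $t$, while $B(h^*)\|\hat q-q\|_1=3t^2$. The claim follows for $t<1/(3c)$.

**The factor $1/2$.** Choose $(r,s)=(t+t^2,t/2)$. The gap is $t/2$, and

$$
\frac{B(\hat h)+B(h^*)}2\,\|\hat q-q\|_1=\frac t2(1+t)(1+2t).
$$

The ratio of these two quantities tends to $1$ as $t\to0$. □

## D PROOF OF COROLLARY 4.2

*Proof.* Write $e(h)=(e_y(h))_{y\in[K]}$. Theorem 3.1, applied with $\hat q$ as the test label distribution, gives

$$
\langle\hat q,\ e(\hat h)-e(h)\rangle\le A\qquad\text{for every }h. \tag{7}
$$

This settles the case $q=\hat q$. Otherwise, let $a$ and $b$ be the minimum and maximum of $q_y/\hat q_y$. Then $0\le a<1<b$. These values are attained at different classes, so

$$
b-a=(b-1)+(1-a)\le\frac{\|\hat q-q\|_1}{m}.
$$

Coordinatewise, $0\le q-a\hat q\le(b-a)\hat q$ and $e(h^*)\ge0$. Using (7) first with $h^*$ and then with $h_f$, we obtain

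$$
\begin{aligned}
\epsilon_T(\hat h)-\epsilon_T(h^*)
&=a\langle\hat q,\ e(\hat h)-e(h^*)\rangle+\langle q-a\hat q,\ e(\hat h)-e(h^*)\rangle\\
&\le aA+(b-a)\langle\hat q,\ e(\hat h)\rangle\\
&\le A+(b-a)\big(A+B(h_f)\big).
\end{aligned}
$$

The bound on $b-a$ now gives (5). □
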